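# A short rate analysis of dual averaging for nonconvex distributed optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns distributed dual averaging for smooth nonconvex problems with a common constraint and a random communication network. Liu, Wu, Yi, Shi and Johansson gave an explicit $\mathcal O(1/t)$ bound on its gradient mapping and consensus error. We give a short, self-contained proof under their assumptions, with their parameter range and their constant. We measure whole trajectories in one mean-square norm, which turns the algorithm into three scalar inequalities and leaves no recursion to solve. The same inequalities give the rate on a larger range of parameters, and two examples show that this range is optimal within a factor of two.

## 1. Introduction

In distributed optimization, agents minimize the average of their private costs by exchanging messages with their neighbors. Distributed dual averaging (DDA), due to Duchi et al. (2012), mixes dual variables and enforces the constraint afterwards. The mixing step thus stays linear, which is convenient when links fail at random.

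Liu et al. (2022a) combined DDA with gradient tracking for convex costs. Liu et al. (2022b, Theorem 2) then obtained an $\mathcal O(1/t)$ rate for nonconvex costs over stochastic networks. Their argument uses four lemmas. For the central one, a bound on the accumulated consensus error, they omit the proof and point to Liu et al. (2022a, Lemma 5). That analysis relies on a two-dimensional matrix recursion and a summation lemma for geometric convolutions.

More recent analyses address neighboring settings. Qiu et al. (2026) treat dual mixing with Legendre kernels on a fixed network, and list Liu et al. (2022b) as the only nonconvex analysis of DDA known to them. Alghunaim (2026) and Song et al. (2026) construct Lyapunov functions for unconstrained gradient tracking on time-varying networks, for convex and nonconvex costs respectively. These results do not contain the theorem considered here.

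We prove that theorem without matrix powers, convolution estimates or a Lyapunov function. In a norm that sums over time, delaying a sequence cannot increase its size. The consensus bound therefore follows by applying the triangle inequality to the two update equations. This is an instance of the small-gain method (Zames, 1966), which Nedić et al. (2017) applied to strongly convex gradient tracking with weighted supremum norms. Comparing accumulated squared errors goes back at least to Xu et al. (2015, 2018). The auxiliary sequence is from Duchi et al. (2012), and the inexact descent step follows Liu et al. (2022b). Our contribution is the short route from these ideas to the full theorem, together with a larger parameter range.

*Notation.* The normal cone of $\mathcal X$ at $x$ is $\mathcal N_{\mathcal X}(x)$, and $\rho(\cdot)$ is the spectral radius. For a random vector $v$ and a sequence $u=\{u^{(\tau)}\}_{\tau\ge0}$ of random vectors, set

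$$
\|v\|_{\mathbb E}^2=\mathbb E\|v\|^2,\qquad \|u\|_t^2=\sum_{\tau=0}^{t-1}\|u^{(\tau)}\|_{\mathbb E}^2 .
$$

Since $\|\cdot\|_t$ is an $L^2$ norm of the first $t$ terms, it obeys the triangle and Cauchy–Schwarz inequalities.

## 2. Problem Statement

### 2.1 Optimization problem

Let $\mathcal X\subset\mathbb R^m$ be convex and compact. The problem is

$$
f^*=\min_{x\in\mathcal X} f(x),\qquad f=\frac1n\sum_{i=1}^n f_i .
$$

A point $x\in\mathcal X$ is *stationary* if $-\nabla f(x)\in\mathcal N_{\mathcal X}(x)$.

**Assumption 1.** The functions $f_i$ are $C^1$ near $\mathcal X$, and their gradients are $L$-Lipschitz on $\mathcal X$, where $L>0$.

Integrating along a segment gives

$$
f(x')-f(x)\le\langle\nabla f(x),x'-x\rangle+\frac L2\|x'-x\|^2,\qquad x,x'\in\mathcal X. \tag{1}
$$

### 2.2 Communication network

Agent $i$ knows only $f_i$. In round $t$, the agents average their messages with a random matrix $P^{(t)}=[p_{ij}^{(t)}]$ supported on the active links and the diagonal.

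**Assumption 2.** Each $P^{(t)}$ is doubly stochastic and independent of the past. For some $\beta\in(0,1)$ and all $t$,

$$
\rho\Big(\mathbb E\big[{P^{(t)}}^TP^{(t)}\big]-\tfrac1n\mathbf 1\mathbf 1^T\Big)\le\beta^2 .
$$

Write $\mathbf P^{(t)}=P^{(t)}\otimes I_m$. Suppose that $\mathbf v\in(\mathbb R^m)^n$ is determined by $P^{(0)},\dots,P^{(t-1)}$ and that its blocks sum to zero. Then $(\mathbf 1\mathbf 1^T\otimes I_m)\mathbf v=0$, so conditioning on the past yields

$$
\|\mathbf P^{(t)}\mathbf v\|_{\mathbb E}\le\beta\|\mathbf v\|_{\mathbb E}. \tag{2}
$$

## 3. Centralized Dual Averaging for Nonconvex Optimization

Fix $a>0$ and a differentiable, $a^{-1}$-strongly convex function $d$ whose minimum over $\mathcal X$ is $d(x^{(0)})=0$. Define

$$
Q(z)=\operatorname*{argmin}_{x\in\mathcal X}\{\langle z,x\rangle+d(x)\}.
$$

This map is written $\nabla d^*(-z)$ in Liu et al. (2022b). Centralized dual averaging starts from $z^{(0)}=0$ and iterates

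$$
x^{(t)}=Q(z^{(t)}),\qquad z^{(t+1)}=z^{(t)}+\nabla f(x^{(t)}).
$$

**Definition 1** (gradient mapping). For $x=Q(z)$, let
$$
G_a(x,z)=\frac1a\Big(Q(z)-Q\big(z+\nabla f(x)\big)\Big).
$$

We include the centralized result for completeness. The distributed proof uses only Lemma 1 below.

**Theorem 1** (Liu et al., 2022b). *Let Assumption 1 hold and let $a<2/L$. Then:*

*i) $f(x^{(t)})$ is non-increasing, and it equals its limit exactly when $x^{(t)}$ is stationary;*

*ii) $G_a(x^{(t)},z^{(t)})\to0$;*

*iii) for every $k\ge1$,*
$$
\min_{t\le k}\|G_a(x^{(t)},z^{(t)})\|^2\le\frac{2(f(x^{(0)})-f^*)}{a(2-aL)k}.
$$

**Proof of Theorem 1.** We start with a standard property of $Q$.

**Lemma 1.** *For $z,g\in\mathbb R^m$, the vector $h=Q(z+g)-Q(z)$ satisfies*
$$
\langle g,h\rangle\le-\frac1a\|h\|^2,\qquad \|h\|\le a\|g\|.
$$

*Proof.* Put $x=Q(z)$. Optimality of $x$ and of $x+h$ gives
$$
\langle z+\nabla d(x),h\rangle\ge0\ge\langle z+g+\nabla d(x+h),h\rangle .
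$$
Hence $-\langle g,h\rangle\ge\langle\nabla d(x+h)-\nabla d(x),h\rangle\ge\|h\|^2/a$. Cauchy–Schwarz gives the second claim. ∎

By (1) and Lemma 1,
$$
f(x^{(t)})-f(x^{(t+1)})\ge\frac{a(2-aL)}2\|G_a(x^{(t)},z^{(t)})\|^2 .
$$
This proves monotonicity, and summing over $t$ proves ii) and iii).

It also shows that $f(x^{(t)})$ equals its limit exactly when all later iterates equal $x^{(t)}$. Put $v=-z^{(t)}-\nabla d(x^{(t)})\in\mathcal N_{\mathcal X}(x^{(t)})$. By the optimality condition for $Q$, the iterates stay at $x^{(t)}$ exactly when
$$
v-k\nabla f(x^{(t)})\in\mathcal N_{\mathcal X}(x^{(t)})\qquad\text{for all integers }k\ge1 .
$$
The normal cone is a convex cone, so stationarity implies this condition. It is also closed, so dividing by $k\to\infty$ gives the converse. ∎

## 4. Distributed Dual Averaging for Nonconvex Optimization

In DDA, each agent keeps a dual variable $z_i$ and an estimate $s_i$ of the average gradient.

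> **Algorithm 1 (DDA).** Start from $x_i^{(0)}=x^{(0)}$, $z_i^{(0)}=0$ and $s_i^{(0)}=\nabla f_i(x^{(0)})$. For $t\ge1$, agent $i$ computes
> $$
> \begin{aligned}
> z_i^{(t)}&=\sum_j p_{ij}^{(t-1)}\big(z_j^{(t-1)}+s_j^{(t-1)}\big),\\
> x_i^{(t)}&=Q(z_i^{(t)}),\\
> s_i^{(t)}&=\sum_j p_{ij}^{(t-1)}s_j^{(t-1)}+\nabla f_i(x_i^{(t)})-\nabla f_i(x_i^{(t-1)}).
> \end{aligned}
> $$

### 4.1 Analysis setup

Let $g_i^{(t)}=\nabla f_i(x_i^{(t)})$. Bold letters stack the agents' vectors, a bar denotes their average, and a tilde subtracts that average from every block. The tilde operation is an orthogonal projection that commutes with $\mathbf P^{(t)}$.

Averaging the updates and using $\bar s^{(0)}=\bar g^{(0)}$ gives $\bar s^{(t)}=\bar g^{(t)}$ and $\bar z^{(t+1)}=\bar z^{(t)}+\bar g^{(t)}$. Define
$$
y^{(t)}=Q(\bar z^{(t)}),\qquad \mathbf y^{(t)}=\mathbf 1\otimes y^{(t)},\qquad h^{(t)}=y^{(t+1)}-y^{(t)},
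$$
and the constants
$$
\Delta=f(y^{(0)})-f^*,\qquad \pi^2=\|\tilde{\mathbf s}^{(0)}\|^2=\sum_{i=1}^n\|\nabla f_i(x^{(0)})-\bar g^{(0)}\|^2,\quad \pi\ge0 .
$$

For a fixed horizon $t\ge1$, three numbers measure the consensus error, the movement of $y$, and the gradient mapping:
$$
V=\|\mathbf x-\mathbf y\|_t,\qquad D=\sqrt n\,\|h\|_t,\qquad \Gamma=\sqrt n\,\|G_a(y,\bar z)\|_t .
$$
Each iterate is a bounded random vector, so all such norms are finite.

**Lemma 2.** *Under Assumptions 1 and 2, for every $a>0$ and $t\ge1$,*

$$
\big((1-\beta)^2-2a\beta L\big)V\le a\beta(LD+\pi), \tag{3}
$$

$$
\Big(\frac1a-\frac L2\Big)D^2\le n\Delta+LVD, \tag{4}
$$

$$
a\Gamma\le D+aLV. \tag{5}
$$

*Proof.* We have $\tilde{\mathbf z}^{(0)}=0$, $\|\tilde{\mathbf s}^{(0)}\|=\pi$ and, for $\tau\ge1$,
$$
\begin{aligned}
\tilde{\mathbf z}^{(\tau)}&=\mathbf P^{(\tau-1)}\big(\tilde{\mathbf z}^{(\tau-1)}+\tilde{\mathbf s}^{(\tau-1)}\big),\\
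\tilde{\mathbf s}^{(\tau)}&=\mathbf P^{(\tau-1)}\tilde{\mathbf s}^{(\tau-1)}+\tilde{\mathbf g}^{(\tau)}-\tilde{\mathbf g}^{(\tau-1)}.
\end{aligned}
$$
By Assumption 1,
$$
\|\tilde{\mathbf g}^{(\tau)}-\tilde{\mathbf g}^{(\tau-1)}\|\le L\Big(\|\mathbf x^{(\tau)}-\mathbf y^{(\tau)}\|+\sqrt n\,\|h^{(\tau-1)}\|+\|\mathbf x^{(\tau-1)}-\mathbf y^{(\tau-1)}\|\Big).
$$
Take $\|\cdot\|_t$ of the two updates, and write $Z=\|\tilde{\mathbf z}\|_t$ and $S=\|\tilde{\mathbf s}\|_t$. A delayed sequence $(0,u^{(0)},u^{(1)},\dots)$ has norm at most $\|u\|_t$. Thus (2) and the triangle inequality give
$$
Z\le\beta(Z+S),\qquad S\le\pi+\beta S+L(2V+D).
$$
Lemma 1, applied to each agent, gives $V\le aZ$. Therefore
$$
(1-\beta)^2V\le a\beta(1-\beta)S\le a\beta(\pi+2LV+LD),
$$
which is (3).

Next let $e^{(\tau)}=\nabla f(y^{(\tau)})-\bar g^{(\tau)}$. Since $\|e^{(\tau)}\|\le\frac Ln\sum_i\|x_i^{(\tau)}-y^{(\tau)}\|$, we have $\sqrt n\,\|e\|_t\le LV$. By (1) and Lemma 1 with $z=\bar z^{(\tau)}$ and $g=\bar g^{(\tau)}$,
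$$
\Big(\frac1a-\frac L2\Big)\|h^{(\tau)}\|^2\le f(y^{(\tau)})-f(y^{(\tau+1)})+\langle e^{(\tau)},h^{(\tau)}\rangle .
$$
Multiply by $n$, sum over $\tau<t$ and take expectations. Cauchy–Schwarz then gives (4).

Finally, Definition 1 reads
$$
aG_a(y^{(\tau)},\bar z^{(\tau)})=-h^{(\tau)}+Q(\bar z^{(\tau+1)})-Q(\bar z^{(\tau+1)}+e^{(\tau)}).
$$
By Lemma 1, this vector has length at most $\|h^{(\tau)}\|+a\|e^{(\tau)}\|$, and (5) follows. ∎

### 4.2 Rate of convergence

The main theorem concerns the residual
$$
r_\tau=n\|G_a(y^{(\tau)},\bar z^{(\tau)})\|_{\mathbb E}^2+\|\mathbf x^{(\tau)}-\mathbf y^{(\tau)}\|_{\mathbb E}^2,
$$
for which $\sum_{\tau<t}r_\tau=\Gamma^2+V^2$. Its constants are expressed through
$$
\mathbf M=\begin{bmatrix}\beta&\beta\\ aL(1+\beta)&\beta(1+aL)\end{bmatrix},\qquad \delta=1-\rho(\mathbf M).
$$

**Theorem 2** (Liu et al., 2022b). *Let Assumptions 1 and 2 hold, and let*

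$$
\frac1a>L\max\Big\{\frac12+\frac4{3\delta},\ \frac{2\beta}{(1-\beta)^2}\Big\}. \tag{6}
$$

*Then $r_t\to0$, and $\min_{1\le\tau\le t}r_{\tau-1}\le C/t$ for all $t\ge1$, where*
$$
C=\Big(\min\Big\{\frac{3L\delta}8,\ a-\frac{a^2L}2-\frac{4a^2L}{3\delta}\Big\}\Big)^{-1}\Big(\frac{2\pi^2}{3L\delta}+n\Delta\Big).
$$

**Proof of Theorem 2.** It suffices to show that $\Gamma^2+V^2\le C$ for every $t$.

We first express (3) in terms of $\delta$. With $\theta=aL$, the characteristic polynomial of $\mathbf M$ is
$$
\chi(\lambda)=(\lambda-\beta)^2-\beta\theta(1+\lambda).
$$
We have $\chi(\beta)<0$, and (6) gives $\chi(1)>0$. So the roots satisfy $\lambda_-<\beta<\lambda_+<1$. Their sum is positive, hence $\rho(\mathbf M)=\lambda_+$ and $0<\delta<1$.

Now (6) gives $\theta<1$ and $2\beta\theta<1-\beta$, so $4\beta\theta<2\beta+(1-\beta)=1+\beta$. Therefore
$$
1-\lambda_->\lambda_+-\lambda_-=\sqrt{\beta^2\theta^2+4\beta\theta(1+\beta)}\ge4\beta\theta .
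$$
Thus $\chi(1)=\delta(1-\lambda_-)\ge4\beta\theta\delta$, and (3) becomes

$$
V\le\frac{\beta\theta}{\chi(1)}\Big(D+\frac\pi L\Big)\le\frac1{4\delta}\Big(D+\frac\pi L\Big). \tag{7}
$$

Put $R=D+\theta V$. Then $R\ge D$, and $R\ge a\Gamma$ by (5). Since
$$
D^2-\theta VD=(R-\theta V)(R-2\theta V)\ge R^2-3\theta VR,
$$
inequality (4) implies

$$
\Big(\frac1a-\frac L2\Big)R^2\le n\Delta+3LVR. \tag{8}
$$

By (7), $V^2\le(R^2+\pi^2/L^2)/(8\delta^2)$. Using $3VR\le R^2/\delta+9\delta V^2/4$ and $21/64<1/3$, we get
$$
3VR+\frac{3\delta}8V^2\le\frac{R^2}\delta+\frac{21\delta}8V^2\le\frac{4R^2}{3\delta}+\frac{\pi^2}{3L^2\delta}.
$$
Substituting into (8) gives

$$
\Big(\frac1a-\frac L2-\frac{4L}{3\delta}\Big)R^2+\frac{3L\delta}8V^2\le n\Delta+\frac{\pi^2}{3L\delta}. \tag{9}
$$

The first coefficient is positive by (6), and $R^2\ge a^2\Gamma^2$. Hence $\Gamma^2+V^2\le C$. ∎

**Remark 1.** The original proof identifies $G_a(y^{(\tau)},\bar z^{(\tau)})$ with $-h^{(\tau)}/a$. These vectors can differ, because the first uses $\nabla f(y^{(\tau)})$ and the second uses $\bar g^{(\tau)}$. As $R\ge\max\{a\Gamma,D\}$, inequality (9) proves the theorem for either one. It also allows $2\pi^2$ to be replaced by $\pi^2$ in $C$.

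The matrix $\mathbf M$ was needed only to recover the stated constant. The rate itself follows directly from Lemma 2, under a weaker condition.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let*

$$
\frac1a>L\Big(\frac12+\frac{2\beta}{(1-\beta)^2}\Big),\qquad\text{that is,}\qquad a<\frac2L\Big(\frac{1-\beta}{1+\beta}\Big)^2. \tag{10}
$$

*Then $\sum_\tau r_\tau<\infty$. In particular, $r_t\to0$ and $\min_{\tau<t}r_\tau=\mathcal O(1/t)$.*

*Proof.* By (10), $\chi(1)=(1-\beta)^2-2\beta\theta>0$. Set $\kappa=\beta\theta/\chi(1)$, so that (3) reads $V\le\kappa(D+\pi/L)$. Inserting this into (4) gives
$$
\eta D^2\le n\Delta+\kappa\pi D,\qquad \eta:=\frac1a-\frac L2-\kappa L=\frac{2(1-\beta)^2-\theta(1+\beta)^2}{2a\,\chi(1)}>0 .
$$
So $D$ is bounded uniformly in $t$. By (3) and (5), so are $V$ and $\Gamma$. ∎

**Remark 2.** Condition (6) implies (10), because it gives $0<\kappa\le1/(4\delta)$ and hence $\eta>0$. As $\beta\to0$, condition (10) becomes the centralized condition $a<2/L$.

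## 5. Analytical Examples

Two examples show that each term in (10) reflects a real obstruction. In both, $n=2$, $\mathcal X=[-1,1]$, and
$$
P^{(t)}=\frac12\begin{bmatrix}1-\beta&1+\beta\\1+\beta&1-\beta\end{bmatrix}.
$$
This matrix has eigenvalues $1$ and $-\beta$, so Assumption 2 holds. Let $\phi$ denote projection onto $[-1,1]$.

First suppose $aL\ge2$. Take $f_1(x)=f_2(x)=Lx^2/2$ and $d(x)=(x-1)^2/(2a)$, so that $Q(z)=\phi(1-az)$. Both dual variables alternate between $0$ and $L$, and both primal variables alternate between $1$ and $-1$. Thus $|G_a|=2/a$ at every step.

Next suppose $2a\beta L\ge(1-\beta)^2$. Take $f_1(x)=-Lx^2/2+x$, $f_2(x)=-Lx^2/2-x$ and $d(x)=x^2/(2a)$. The two agents' variables are negatives of each other, so $y^{(t)}=0$. The numbers $u_t=(-1)^tz_1^{(t)}$ and $w_t=(-1)^ts_1^{(t)}$ start from $(u_0,w_0)=(0,1)$ and satisfy
$$
u_{t+1}=\beta(u_t+w_t),\qquad w_{t+1}=\beta w_t+L\big(\phi(au_{t+1})+\phi(au_t)\big).
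$$
They are positive for $t\ge1$.

If the consensus error tended to zero, then $u_t\to0$ and hence $w_t\to0$. The projection would eventually be inactive, leaving $(u_{t+1},w_{t+1})^T=\mathbf M(u_t,w_t)^T$. But $\chi(1)\le0$, so $\rho(\mathbf M)\ge1$. The inner product of $(u_t,w_t)$ with a positive left Perron vector of $\mathbf M$ would then be positive and eventually non-decreasing, a contradiction.

Consequently, $r_t\to0$ can hold for all admissible problems only if
$$
\frac1a>L\max\Big\{\frac12,\ \frac{2\beta}{(1-\beta)^2}\Big\}.
$$
Condition (10) replaces this maximum by a sum, so its bound on $a$ is optimal within a factor of two.

## 6. Conclusion

We derived the $\mathcal O(1/t)$ rate of nonconvex DDA, with its explicit constant, from one standard property of $Q$ and three inequalities between trajectory norms. The same inequalities give the rate whenever $aL<2(1-\beta)^2/(1+\beta)^2$. We have not determined the exact threshold, which lies between this value and twice this value.

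## References

Alghunaim, S.A. (2026). Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis. arXiv:2608.16271.

Duchi, J.C., Agarwal, A., and Wainwright, M.J. (2012). Dual averaging for distributed optimization: Convergence analysis and network scaling. *IEEE Transactions on Automatic Control*, 57(3), 592–606.

Liu, C., Shi, Y., Li, H., and Du, W. (2022a). Accelerated dual averaging methods for decentralized constrained optimization. *IEEE Transactions on Automatic Control*. arXiv:2007.05141.

Liu, C., Wu, X., Yi, X., Shi, Y., and Johansson, K.H. (2022b). Rate analysis of dual averaging for nonconvex distributed optimization. arXiv:2211.06914.

Nedić, A., Olshevsky, A., and Shi, W. (2017). Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 27(4), 2597–2633.

Qiu, J., Zeng, Z., Mei, L., and Zhang, J. (2026). A new kernel regularity condition for distributed mirror descent: Broader coverage and simpler analysis. arXiv:2603.12838.

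Song, Y., Huang, K., and Pu, S. (2026). Distributed stochastic gradient tracking over time-varying networks: Linear speedup for smooth nonconvex optimization. arXiv:2612.42328.

Xu, J., Zhu, S., Soh, Y.C., and Xie, L. (2015). Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes. In *54th IEEE Conference on Decision and Control*, 2055–2060.

Xu, J., Zhu, S., Soh, Y.C., and Xie, L. (2018). Convergence of asynchronous distributed gradient methods over stochastic networks. *IEEE Transactions on Automatic Control*, 63(2), 434–448.

Zames, G. (1966). On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Transactions on Automatic Control*, 11(2), 228–238.
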